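\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Diag}{Diag}

\title{Conforming Core Sets of Nearly Linear Size for the A-Optimal Experimental Design Problem and Other Matrix Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many regression points in $\R^n$ must be kept so that the design which is \emph{exactly} optimal on those points satisfies the optimality conditions of the full problem within a factor $1+\eps$. For the A-criterion, and for every other fixed matrix mean of finite order $p<1$, we show that $\bigO(n\eps^{-1}\ln^2 n)$ points suffice, however ill-conditioned the data are, and that $\Omega(\min\{n^2,n/\eps\})$ points can be necessary. As the criterion approaches E-optimality, order $n^2$ points are needed even for constant $\eps$. The upper bound comes from a finite exchange algorithm and extends to general convex objectives with Euclidean norm constraints.
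\end{abstract}

\section{Optimal Design on a Subset of the Points}\label{sec:design}

Suppose that an experiment at a point $x\in\R^n$ returns $x^T\theta$ plus an independent error of constant variance, where $\theta$ is unknown. The available points form a set $\X=\{x_1,\dots,x_m\}$ which spans $\R^n$. We write $[m]=\{1,\dots,m\}$ and
\[
M(u):=\sum_{i=1}^m u_ix_ix_i^T \qquad (u\geq 0).
\]
A \emph{design} is a probability vector $u$ with $M(u)\succ0$. Its quality is measured by a \emph{matrix mean}
\[
\phi_p(M):=\Big(\frac1n\trace M^p\Big)^{1/p},\qquad \phi_0(M):=(\det M)^{1/n},
\]
where $-\infty<p<1$. The problem $(\mathcal{D}_p)$ is to maximize $\phi_p(M(u))$ over all designs. The values $p=-1$ and $p=0$ give A-optimality and D-optimality, and E-optimality is the limit $p\to-\infty$. We use the stopping criteria of Ahipa\c{s}ao\u{g}lu \cite{Ahi}.

\begin{definition}
For a design $u$, let $H(u):=M(u)^{p-1}/\trace M(u)^p$. The design is \emph{$\eps$-primal feasible} if $x_i^TH(u)x_i\leq1+\eps$ for all $i$. It is \emph{$\eps$-approximate optimal} if also $x_i^TH(u)x_i\geq1-\eps$ on its support.
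\end{definition}

An $\eps$-primal feasible design has efficiency at least $1/(1+\eps)$ \cite[Lemma 2]{Ahi}, and the property can be checked in one pass over the data.

When $m$ is large, it is common to solve the problem on a small working set of points and then run this check on all of $\X$. Active set and column generation methods work in this way \cite{SF04,YBT13,ACG25}. Our question is how small a working set can be if its own optimal design is to pass the check. We are free to choose the points, but the weights are then dictated by the subproblem. For each fixed criterion we will determine the answer up to a factor $\ln^2n$.

\section{Ellipsoidal Inclusion and Conforming Core Sets}\label{sec:ell}

Let $q<1$ be conjugate to $p$, so that $(p-1)(q-1)=1$. Put
\[
\psi(t):=\frac{t^q-1}{q}\quad(\psi(t):=\ln t\mbox{ if }q=0),\qquad \Phi(H):=\trace\psi(H).
\]
Then $\Phi$ is an increasing function of $\phi_q$, and its gradient is $H^{q-1}$. Call $J\subseteq[m]$ \emph{spanning} if the points $x_i$, $i\in J$, span $\R^n$. For such a set, consider
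\[
(\mathcal{P}_q(J))\qquad \max_{H\succ0}\ \Phi(H)\quad\mbox{subject to}\quad x_i^THx_i\leq1,\ \ i\in J.
\]
This problem selects an ellipsoid $\{x:x^THx\leq1\}$ around the points of $J$. For A-optimality, $q=1/2$, and the sum of the reciprocal semi-axes is maximized. The solution is unique (Lemma \ref{lem:kkt}), and we denote it by $H_J$.

\begin{definition}
A spanning set $J$ is a \emph{conforming $\eps$-core set} if
\[
x_i^TH_Jx_i\leq1+\eps\qquad\mbox{for all }i\in[m].
\]
We let $c_q(n,\eps)$ be the least $k$ such that every finite spanning subset of $\R^n$ has a conforming $\eps$-core set with at most $k$ elements.
\end{definition}

In words, the optimal ellipsoid of $J$ covers $\X$ after dilation by $\sqrt{1+\eps}$. The name follows the ``center-conform'' core sets of \cite{BK13}. We assume throughout that $0<\eps\leq1$.

\section{Duality and Quadratic Growth}\label{sec:dual}

The first lemma shows that $J$ is conforming precisely when its optimal designs are $\eps$-primal feasible for $\X$.

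\begin{lemma}[Optimality Conditions]\label{lem:kkt}
Problem $(\mathcal{P}_q(J))$ has a unique solution. A feasible $H$ is the solution if and only if there is $u\geq0$, supported on $J$, such that
\begin{equation}\label{eq:kkt}
H^{q-1}=M(u),\qquad x_i^THx_i=1\ \mbox{ whenever }u_i>0.
\end{equation}
Every design $\bar u$ which is optimal among those supported on $J$ has $H(\bar u)=H_J$.
\end{lemma}
\begin{proof}
This is the strong duality theorem \cite[Theorem 1]{Ahi}, with the matrix and the multipliers rescaled; see also \cite[Chapter 7]{Puk06}. Uniqueness follows from the strict concavity of $\Phi$.
\end{proof}

Apply (\ref{eq:kkt}) with $J=[m]$. By Carath\'eodory's theorem for cones, $u$ can be chosen with at most $n(n+1)/2$ positive entries. Its support is spanning and has the same optimal ellipsoid as $\X$. Hence
\begin{equation}\label{eq:cara}
n\leq c_q(n,\eps)\leq n(n+1)/2.
\end{equation}

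The criterion will enter our upper bound only through the number
\[
\sigma:=\max\Big\{1,\frac{q}{1-q}\Big\}=\max\{1,-p\},
\]
which equals 1 for A-optimality.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Let $H=H_J$ and let $u$ satisfy (\ref{eq:kkt}). For any $G\succ0$, with $\Delta:=G^{1/2}-H^{1/2}$,
\begin{equation}\label{eq:growth}
\Phi(G)\leq\Phi(H)+\sum_{i\in J}u_i\,(x_i^TGx_i-1)-\frac1\sigma\sum_{i\in J}u_i\|\Delta x_i\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{eq:scalar}
\psi(r^2)\leq r^2-1-(r-1)^2/\sigma\qquad(r>0).
\end{equation}
If $q\leq1/2$, the function $r\mapsto\psi(r^2)$ is concave. It is therefore at most $2(r-1)$, which is the right-hand side. If $1/2<q<1$, the weighted arithmetic-geometric mean inequality gives $r^{2q}\leq(2q-1)r^2+(2-2q)r$, and this rearranges to (\ref{eq:scalar}). Setting $r^2=b/a$ and multiplying by $a^q$, we obtain
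\begin{equation}\label{eq:scalar2}
\psi(b)\leq\psi(a)+a^{q-1}(b-a)-a^{q-1}(\sqrt b-\sqrt a)^2/\sigma\qquad(a,b>0).
\end{equation}

Take spectral decompositions $H=\sum_ka_kh_kh_k^T$ and $G=\sum_lb_lg_lg_l^T$. For any functions $f_1,f_2$,
\[
\trace\big(f_1(H)f_2(G)\big)=\sum_{k,l}(h_k^Tg_l)^2f_1(a_k)f_2(b_l).
\]
Summing (\ref{eq:scalar2}) over the pairs $(a_k,b_l)$ with weights $(h_k^Tg_l)^2$ thus yields
\[
\Phi(G)\leq\Phi(H)+\trace\big(H^{q-1}(G-H)\big)-\trace(\Delta H^{q-1}\Delta)/\sigma.
\]
Substituting (\ref{eq:kkt}) gives (\ref{eq:growth}).
\end{proof}

\begin{remark}
Lemma \ref{lem:kkt} and the bounds (\ref{eq:cara}) are classical. The passage from scalars to matrices in Lemma \ref{lem:growth} is the usual proof of Klein's inequality; see \cite{Car10}.
\end{remark}

\section{Existing Core-Set Results}\label{sec:lit}

For enclosing balls, B\u{a}doiu and Clarkson \cite{BC08} showed that there are $\lceil1/\eps\rceil$ points whose own smallest ball covers all the points after dilation by $1+\eps$. Brandenberg and K\"onig \cite{BK13} distinguished this property from approximation of the optimal value, and studied both for homothets of a fixed body.

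For $q=0$, small core sets were constructed by Kumar and Y{\i}ld{\i}r{\i}m \cite{KY05}; see also \cite{Todd16}. Bhaskara, Mahabadi and Vakilian \cite{BMV23} approximate the optimal value with $\bigO(n/\eps)$ points. In this case conformity costs little more. Adding a point with $x^TH_Jx>1+\eps$ lowers $\ln\det H_J$ by $\Omega(\eps^2)$, so only $\bigO(n/\eps)$ such points can be added to their set. Our upper bound is of interest for $q\neq0$.

For A-optimality, designs with $\bigO(n/\eps)$ support points and efficiency $1/(1+\eps)$ were obtained in \cite{NST22,MSTX19}. Lau, Wang and Zhou \cite{LWZ23} extended this to all $p\leq-1$, with $\bigO(n\min\{|p|/\eps,1/\eps^2\})$ points. These results concern the objective value and give no bound on $x_i^TH_Jx_i$.

The closest result to ours is \cite[Lemma 10]{Ahi}. It finds an $\eps$-approximate optimal design for the A-criterion with $\bigO(n\ln n+\eps^{-1})$ support points. The hidden constant depends on an assumed bound $\omega$ for $x_i^TM(u)^{-1}x_i$ along the iterates, and $\omega$ depends on the data. Moreover, the proof certifies the particular weights returned by the algorithm. The certificate can be lost when the weights are optimized on the same support.

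\begin{example}\label{ex}
Let $p=-1$, let $t$ be large, and take
\[
x_1=(1,t),\quad x_2=(1,-t),\quad x_3=(\sqrt{1+\eps},0),\quad x_4=(0,t^{3/2}).
\]
The design $u=(\frac13,\frac13,\frac13,0)$ has $M(u)=\Diag(1+\eps/3,\,2t^2/3)$. As $t\to\infty$, the numbers $x_i^TH(u)x_i$ tend to
\[
\frac3{3+\eps},\quad\frac3{3+\eps},\quad\frac{3(1+\eps)}{3+\eps},\quad0.
\]
So $u$ is $\eps$-approximate optimal for large $t$. Now let $J=\{1,2,3\}$. By symmetry and uniqueness, $H_J=\Diag(h_1,h_2)$, where $h_1\leq1/(1+\eps)$ and $h_2=(1-h_1)/t^2$. Thus $x_4^TH_Jx_4\geq t\eps/(1+\eps)$, which is unbounded.
\end{example}

The difficulty is that some directions have almost no effect on the objective. A large violation in such a direction may be repaired with an arbitrarily small change in value, so the optimality gap does not limit the number of repairs. For $q\neq0$ we know of no earlier data-independent upper bound on $c_q(n,\eps)$ better than (\ref{eq:cara}).

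\section{The Core-Set Problem and Admissible Sets}\label{sec:adm}

In Sections \ref{sec:alg} and \ref{sec:lower} we will prove that, for an absolute constant $C_0$,
\begin{equation}\label{eq:main}
\frac1{32}\min\Big\{n^2,\frac{n}{(2-q)\eps}\Big\}\ \leq\ c_q(n,\eps)\ \leq\ \min\Big\{n^2,\ C_0\,\frac{\sigma n}{\eps}\ln^2(2n)\Big\}.
\end{equation}
We will also prove that no subquadratic bound holds uniformly as $q\to1$.

For the upper bound, we construct a family of small sets with an exchange property. A violated point can be added to any member, and some other points removed, so that the result is again a member and has a strictly smaller optimal value. The amount of decrease does not matter, because the family is finite. This section defines the family.

Fix the parameters
\begin{equation}\label{eq:par}
\delta:=\frac\eps3,\qquad z:=\frac{\sigma n}{\delta},\qquad \lambda:=(100z)^2,\qquad K:=\frac{25\sigma\ln\lambda}{\delta},\qquad \nu:=\frac{2\ln\lambda}{\ln(1+1/K)}.
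\end{equation}
Note that $z\geq3$ and $12n^2/\delta^2\leq\lambda$.

Choose $B\subseteq[m]$ with $|B|=n$ so that the matrix $X_B$ with columns $x_b$, $b\in B$, has the largest absolute determinant. By Cramer's rule, all entries of $X_B^{-1}x_i$ lie in $[-1,1]$. The set $B$ will always be part of the core set. Put
\[
L:=\frac{2\sqrt n}{\delta},\qquad y_i:=L\,X_B^{-1}x_i,
\]
and for $A\subseteq[m]\setminus B$ define
\[
N(A):=I+\sum_{i\in A}y_iy_i^T,\qquad \tau_i(A):=y_i^TN(A)^{-1}y_i,\qquad w(A):=\frac{\lambda^{|A|}}{(\det N(A))^{\nu}}.
\]
We call $w(A)$ the \emph{mass} of $A$. The mass of a family of sets is the sum of the masses of its members. For $i\notin A$, the rank-one determinant formula gives $w(A\cup\{i\})=\lambda(1+\tau_i(A))^{-\nu}w(A)$. Since $(1+1/K)^\nu=\lambda^2$, we have
\begin{align}
w(A\cup\{i\})&\leq\lambda\,w(A)&&\mbox{always},\label{eq:up}\\
w(A\cup\{i\})&\leq w(A)/\lambda&&\mbox{if }\tau_i(A)>1/K.\label{eq:down}
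\end{align}

\begin{definition}
A set $A\subseteq[m]\setminus B$ is \emph{dense} if $\tau_i(A\setminus\{i\})\leq1/K$ for every $i\in A$. The empty set is dense. For $S\subseteq[m]\setminus B$ and $j\notin B\cup S$, let $\A(j,S)$ be the family of dense sets $A$ with $j\in A\subseteq S\cup\{j\}$.

The set $S$ is \emph{admissible} if it has an ordering $s_1,\dots,s_k$ such that $\A(s_t,\{s_1,\dots,s_{t-1}\})$ has mass at most 1 for every $t$.
\end{definition}

Every subset of an admissible set is admissible, with the induced ordering.

\begin{lemma}[Size]\label{lem:size}
Let $S$ be admissible. Then
\begin{itemize}
\item[a.] $|S|\leq700\,z\ln^2(100z)$;
\item[b.] for every $j\notin B\cup S$, the mass of $\A(j,S)$ is at most $3\lambda^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $k=|S|$. Group the nonempty dense subsets of $S$ by their last element in the ordering. Since $w(\emptyset)=1$, this gives
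\begin{equation}\label{eq:densemass}
\sum_{C\subseteq S,\ C\text{ dense}}w(C)\leq1+k.
\end{equation}
Given $A\subseteq S$, repeatedly remove an element that violates the definition of a dense set. This ends with a dense set $C(A)\subseteq A$, and (\ref{eq:down}) shows that
\begin{equation}\label{eq:peel}
w(A)\leq\lambda^{-|A\setminus C(A)|}\,w(C(A)).
\end{equation}

Assume first that $k\leq\lambda$. By (\ref{eq:densemass}) and (\ref{eq:peel}), $w(S)\leq1+k\leq\lambda^2$. Also $\trace N(S)\leq n(1+kL^2)$ and $L^2\leq\lambda$, so that $\det N(S)\leq(1+\lambda^2)^n\leq\lambda^{3n}$. Hence $\lambda^{k-3n\nu}\leq w(S)\leq\lambda^2$. Using $\ln(1+1/K)\geq1/(K+1)$ and $K\geq8$, we get
\[
k\leq2+3n\nu\leq2+6n(K+1)\ln\lambda\leq7nK\ln\lambda=700\,z\ln^2(100z).
\]
For $z\geq3$ we have $\ln^2(100z)\leq14z$, so the last expression is at most $9800z^2\leq\lambda-1$. In particular, no admissible set has exactly $\lfloor\lambda\rfloor$ elements. As admissibility passes to subsets, the case $k>\lambda$ cannot occur. This proves (a), and also $k\leq\lambda-1$.

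Summing (\ref{eq:peel}) over $A$ now gives
\[
\sum_{A\subseteq S}w(A)\leq\sum_{C\subseteq S,\ C\text{ dense}}w(C)\Big(1+\frac1\lambda\Big)^{k-|C|}\leq3(1+k)\leq3\lambda.
\]
Part (b) follows from (\ref{eq:up}).
\end{proof}

The next lemma says that a linear map which moves one point of a dense set must move the other points much more in total.

\begin{lemma}[Spreading]\label{lem:spread}
Let $\Delta$ be a matrix with $n$ columns, and put $d_i:=\|\Delta x_i\|$. Suppose that
\begin{equation}\label{eq:test}
d_b\leq2\ \mbox{ for all }b\in B,\qquad d_j\geq\delta.
\end{equation}
If $A$ is a dense set containing $j$ and $h(A):=\max_{i\in A}d_i^2$, then
\[
\delta^2\leq h(A)\leq4n^2\qquad\mbox{and}\qquad\sum_{i\in A\setminus\{j\}}d_i^2\geq(K-1)\,h(A).
\]
In particular, $\{j\}$ is not dense.
\end{lemma}
\begin{proof}
Each $x_i$ is a combination of the $x_b$ with coefficients in $[-1,1]$, so $d_i\leq2n$. This and (\ref{eq:test}) give the bounds on $h(A)$.

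Let $Y:=L^{-2}X_B^T\Delta^T\Delta X_B\succeq0$. Then $d_i^2=y_i^TYy_i$ and $\trace Y\leq4n/L^2=\delta^2\leq h(A)$. Let $k\in A$ attain the maximum $h(A)$. The inequality $\tau_k(A\setminus\{k\})\leq1/K$ is equivalent to $Ky_ky_k^T\preceq N(A\setminus\{k\})$. Taking the trace product with $Y$ and using $d_j\leq d_k$, we find
\[
K\,h(A)\leq\trace Y+\sum_{i\in A\setminus\{k\}}d_i^2\leq h(A)+\sum_{i\in A\setminus\{j\}}d_i^2.\qedhere
\]
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}

The algorithm below keeps an admissible set $S$. Before it inserts a violated point $j$, it removes points until the dense sets through $j$ have mass at most 1. The multiplier $u_i$ serves as the cost of removing $i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1}

\smallskip
\textbf{Input:} $x_1,\dots,x_m$, $q<1$, $\eps\in(0,1]$.

\smallskip
\textbf{Step 0.} Choose $B$ as in Section \ref{sec:adm} and set $S:=\emptyset$.

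\smallskip
\textbf{Step 1.} Let $J:=B\cup S$. Compute $H_J$ and multipliers $u$ as in (\ref{eq:kkt}). \textbf{If} $x_i^TH_Jx_i\leq1+\eps$ for all $i$, \textbf{STOP} and return $J$. Otherwise choose $j$ with $x_j^TH_Jx_j>1+\eps$.

\smallskip
\textbf{Step 2.} Set $D:=\emptyset$. \textbf{While} $\A(j,S\setminus D)$ has mass greater than 1:

\quad for each $i\in S$, let $\mu_i$ be the mass of the members of $\A(j,S\setminus D)$ containing $i$;

\quad add to $D$ an index minimizing $u_i/\mu_i$ among those with $\mu_i>0$.

\smallskip
\textbf{Step 3.} Replace $S$ by $(S\setminus D)\cup\{j\}$. \textbf{Go to} Step 1.
\end{minipage}}
\end{center}

\begin{lemma}[Exchange]\label{lem:exch}
Suppose that Step 2 is entered with an admissible set $S$. Then it terminates, and $(S\setminus D)\cup\{j\}$ is admissible. Furthermore, for every matrix $\Delta$ satisfying (\ref{eq:test}),
\begin{equation}\label{eq:exch}
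\sum_{i\in D}u_i\,(2d_i+d_i^2)\leq\frac{E}{2\sigma},\qquad\mbox{where }E:=\sum_{i\in J}u_id_i^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $x_j^TH_Jx_j>1$, we have $j\notin J$, and the matrix $H_J^{1/2}$ satisfies (\ref{eq:test}). By Lemma \ref{lem:spread}, $\{j\}$ is not dense. Every member of $\A(j,S\setminus D)$ therefore meets $S\setminus D$, and each pass of the loop adds a new index to $D$. When the loop ends, placing $j$ after the elements of $S\setminus D$ gives an admissible ordering.

Let $i_0,\dots,i_{T-1}$ be the indices added to $D$, in order. If $T=0$, (\ref{eq:exch}) is trivial, so let $T\geq1$. For $0\leq t\leq T$, put
\[
\A_t:=\A(j,S\setminus\{i_0,\dots,i_{t-1}\}),\qquad W_t:=\sum_{A\in\A_t}w(A)\,h(A).
\]
Fix $t<T$. Let $\mu_i$ be the masses computed from $\A_t$, and let $\rho:=u_{i_t}/\mu_{i_t}$. The selection rule gives $u_i\geq\rho\mu_i$ for all $i\in S$. By Lemma \ref{lem:spread},
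\begin{equation}\label{eq:Elow}
E\geq\rho\sum_{i\in S}\mu_id_i^2=\rho\sum_{A\in\A_t}w(A)\sum_{i\in A\setminus\{j\}}d_i^2\geq\rho\,(K-1)\,W_t.
\end{equation}
The family $\A_t\setminus\A_{t+1}$ has mass $\mu_{i_t}$. Each of its members $A$ contains both $i_t$ and $j$, so that $h(A)\geq\max\{d_{i_t},\delta\}^2$. Combining this with (\ref{eq:Elow}), we obtain
\begin{equation}\label{eq:onestep}
u_{i_t}\max\{d_{i_t},\delta\}^2\leq\rho\,(W_t-W_{t+1})\leq\frac{E}{K-1}\cdot\frac{W_t-W_{t+1}}{W_t}.
\end{equation}

By Lemmas \ref{lem:size}(b) and \ref{lem:spread}, $W_0\leq12n^2\lambda^2$. Since $\A_{T-1}$ has mass greater than 1, $W_{T-1}>\delta^2$. Thus $W_0/W_{T-1}\leq\lambda^3$. We bound the last of the relative decrements by 1 and apply $1-a\leq\ln(1/a)$ to the others:
\[
\sum_{t=0}^{T-1}\frac{W_t-W_{t+1}}{W_t}\leq1+\ln\frac{W_0}{W_{T-1}}\leq4\ln\lambda.
\]
Finally, $2d+d^2\leq(3/\delta)\max\{d,\delta\}^2$ for all $d\geq0$. Summing (\ref{eq:onestep}) gives
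\[
\sum_{i\in D}u_i\,(2d_i+d_i^2)\leq\frac{12\ln\lambda}{\delta(K-1)}\,E\leq\frac E{2\sigma},
\]
because $K-1\geq24\sigma\ln\lambda/\delta$.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $q<1$, Algorithm 1 stops after finitely many iterations and returns a conforming $\eps$-core set with at most
\begin{equation}\label{eq:bound}
n+2100\,\frac{\sigma n}{\eps}\,\ln^2\frac{300\,\sigma n}{\eps}
\end{equation}
elements.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:exch}, $S$ is admissible at all times. Lemma \ref{lem:size}(a) then bounds $|J|$ by (\ref{eq:bound}). It remains to prove termination.

Consider an iteration which replaces $J$ by $J_+=(J\setminus D)\cup\{j\}$. Write $H=H_J$, $G=H_{J_+}$ and $\Delta=G^{1/2}-H^{1/2}$. Both $J$ and $J_+$ contain $B$, so $d_b\leq2$ for $b\in B$. Also
\[
d_j\geq\|H^{1/2}x_j\|-\|G^{1/2}x_j\|>\sqrt{1+\eps}-1\geq\delta.
\]
Hence $\Delta$ satisfies (\ref{eq:test}). For $i\in J\setminus D$ we have $x_i^TGx_i\leq1$, and for $i\in D$ we have $x_i^TGx_i\leq(1+d_i)^2$. Lemmas \ref{lem:growth} and \ref{lem:exch} give
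\[
\Phi(G)\leq\Phi(H)+\sum_{i\in D}u_i\,(2d_i+d_i^2)-\frac E\sigma\leq\Phi(H)-\frac E{2\sigma}.
\]
Here $E=\trace(\Delta H^{q-1}\Delta)>0$, since $\Delta\neq0$. So $\Phi(H_J)$ decreases strictly, and no set $J$ occurs twice.
\end{proof}

If $\sigma/\eps\leq n$, the logarithm in (\ref{eq:bound}) is $\bigO(\ln(2n))$. Otherwise (\ref{eq:cara}) already gives $c_q(n,\eps)\leq\sigma n/\eps$. This proves the upper bound in (\ref{eq:main}).

\begin{remark}
Theorem \ref{thm:upper} bounds the size of every subproblem solved by Algorithm 1, with no assumption like the bound $\omega$ of \cite{Ahi}. It does not give a polynomial running time. Step 0 maximizes a determinant, Step 2 sums over subsets, and we have no polynomial bound on the number of iterations. The constants have not been optimized.
\end{remark}

\begin{remark}
Improving a subset of bounded size by exchanges is the approach of \cite{BC08}, and for design objectives that of \cite{MSTX19,BMV23}. Step 2 is the greedy rule for weighted set cover \cite{Chv79}, and the logarithmic sum in Lemma \ref{lem:exch} comes from its analysis. Bounding the size of a set by the growth of a regularized determinant is a standard device. Weighting all subsets and then deleting frequently used elements is reminiscent of the use of the hard-core model in \cite{CS24}.
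\end{remark}

\section{Lower Bounds}\label{sec:lower}

Our first construction uses the edges of a complete graph, a standard hard instance for spectral sparsification \cite{BSS12}.

\begin{theorem}[Fixed Criterion]\label{thm:lower}
Let $q<1$, let $d\in\{1,\dots,n\}$, and suppose that $\eps\leq1/\big(4(2-q)(d+1)\big)$. Then
\[
c_q(n,\eps)\geq\Big\lfloor\frac nd\Big\rfloor\frac{d(d+1)}2.
\]
\end{theorem}
\begin{proof}
First let $n=d$, and write $\ell=d+1$. Identify $\R^d$ with the subspace $V\subset\R^{\ell}$ of vectors whose coordinates sum to zero. Take the $d(d+1)/2$ unit vectors $x_{ab}=(e_a-e_b)/\sqrt2$, $a<b$. On $V$ they satisfy
\begin{equation}\label{eq:frame}
\sum_{a<b}x_{ab}x_{ab}^T=\frac\ell2\,I.
\end{equation}
Let $J$ be a spanning set which omits $r\geq1$ pairs. Let $F$ be the adjacency matrix of the graph of omitted pairs, and let $Q$ be the compression of $-F$ to $V$. Then $x_{ab}^TQx_{ab}=F_{ab}$, so $\trace Q=2r/\ell$ by (\ref{eq:frame}). Moreover, $\trace Q^2\leq\trace F^2=2r$ and $Q\succeq-\ell I$.

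Put $\eta:=1/(2(2-q)\ell)$. The eigenvalues of $I+\eta Q$ are at least $t_0:=1-1/(2(2-q))>0$, and this matrix is feasible in $(\mathcal{P}_q(J))$. Bernoulli's inequality gives $t_0^{2-q}\geq1/2$. For $t\geq t_0$ we therefore have $\psi''(t)\geq-2(1-q)$, and so $\psi(t)\geq(t-1)-(1-q)(t-1)^2$. It follows that
\[
\Phi(H_J)\geq\Phi(I+\eta Q)\geq\frac{2r\eta}{\ell}\big(1-(1-q)\eta\ell\big)>\frac{r\eta}{\ell}\geq\frac{2r\eps}{\ell}.
\]
If $J$ were conforming, then $\psi(t)\leq t-1$ and (\ref{eq:frame}) would give
\[
\Phi(H_J)\leq\trace(H_J-I)=\frac2\ell\sum_{a<b}(x_{ab}^TH_Jx_{ab}-1)\leq\frac{2r\eps}{\ell}.
\]
This is a contradiction, so a conforming set contains every point.

For general $n$, place $\lfloor n/d\rfloor$ copies of this configuration in mutually orthogonal subspaces, and add an orthonormal basis of the remaining subspace. By Lemma \ref{lem:kkt}, each $H_J$ is the direct sum of the solutions in the separate subspaces. A conforming set must then contain all points of every copy.
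\end{proof}

To deduce the lower bound in (\ref{eq:main}), let $a:=1/(4(2-q)\eps)$. If $a<2$, use $c_q(n,\eps)\geq n$. Otherwise take $d+1=\min\{n+1,\lfloor a\rfloor\}$. Since $\lfloor n/d\rfloor d\geq n/2$, the theorem gives $c_q(n,\eps)\geq\min\{n^2/4,\,na/8\}$.

We next show that the dependence on $q$ in Theorem \ref{thm:upper} cannot be removed.

\begin{theorem}[Near E-Optimality]\label{thm:E}
For every $n$ and $\eps$ there is $q_0<1$ such that
\[
c_q(n,\eps)\geq\frac{n^2}{2(1+\eps)^2}\qquad\mbox{for all }q\in(q_0,1).
\]
\end{theorem}
\begin{proof}
Let $r_0:=\lceil n/(1+\eps)\rceil$. The claim is trivial if $r_0=1$. Otherwise choose $\gamma\in(0,1)$ with $(1-\gamma)^2n/(r_0-1)>1+\eps$. Choose unit vectors $v_1,\dots,v_m$ such that every unit vector $v$ has $(v_i^Tv)^2\geq1-\gamma$ for some $i$. For each spanning $J$, the set
\[
\mathcal{G}_J:=\{G\succeq0:v_i^TGv_i\leq1,\ i\in J\}
\]
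is compact and convex. Its support function is differentiable almost everywhere, so $\trace(CG)$ has a unique maximizer $G_J\in\mathcal{G}_J$ for almost every symmetric $C$. Fix one $C$ with $(1-\gamma)I\prec C\prec I$ for which this holds for all spanning $J$.

We use the rank argument of Barvinok and Pataki \cite{Bar95,Pat98}. Let $r$ be the rank of $G_J$. If $r(r+1)/2>|J|$, there is a nonzero symmetric $Z$, with range contained in that of $G_J$, such that $v_i^TZv_i=0$ for all $i\in J$. Then $G_J\pm tZ\in\mathcal{G}_J$ for small $t$, contrary to uniqueness. Hence $r(r+1)/2\leq|J|$.

Suppose that $|J|<r_0(r_0+1)/2$, so that $r\leq r_0-1$. As $I\in\mathcal{G}_J$,
\[
\trace G_J\geq\trace(CG_J)\geq\trace C\geq(1-\gamma)n.
\]
So $G_J$ has an eigenvalue at least $(1-\gamma)n/(r_0-1)$, and $v_i^TG_Jv_i>1+\eps$ for some $i$.

Now take $x_i:=C^{-1/2}v_i$. The substitution $H=C^{1/2}GC^{1/2}$ gives $x_i^THx_i=v_i^TGv_i$ and $\trace H=\trace(CG)$. Thus $C^{1/2}G_JC^{1/2}$ is the unique maximizer of $\trace H$ on the closure of the feasible region of $(\mathcal{P}_q(J))$. For $0<q<1$, the matrix $H_J$ maximizes $\trace H^q$ on this compact set, and $\trace H^q\to\trace H$ uniformly there as $q\to1$. Therefore $H_J\to C^{1/2}G_JC^{1/2}$, and $J$ is not conforming when $q$ is close to 1. There are finitely many sets $J$, so one $q_0$ serves for all of them. For $q>q_0$, every conforming set has at least $r_0(r_0+1)/2$ elements.
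\end{proof}

\begin{remark}
Efficiency $1/(1+\eps)$ is attainable with $\bigO(n/\eps^2)$ points uniformly in $p\leq-1$ \cite{LWZ23}. For constant $\eps$, Theorem \ref{thm:E} therefore separates conforming core sets from core sets for the optimal value by a factor of order $n$.
\end{remark}

\section{Other Convex Criteria}\label{sec:other}

The definition of admissible sets and the proof of (\ref{eq:exch}) do not involve the objective function. They can be applied whenever an inequality like (\ref{eq:growth}) holds. With Euclidean norm constraints, the constraints themselves provide that inequality.

\begin{theorem}\label{thm:general}
Let $\mathcal{C}\subseteq\R^{k\times n}$ be convex, let $f:\mathcal{C}\to\R$ be convex, and let $a_1,\dots,a_m\in\R^k$. Suppose that some $R_0\in\mathcal{C}$ has $\|R_0x_i+a_i\|<1$ for all $i$, and that for every spanning $J$ the problem
\[
\min_{R\in\mathcal{C}}\ f(R)\quad\mbox{subject to}\quad\|Rx_i+a_i\|\leq1,\ \ i\in J,
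\]
has a unique solution $R_J$. Then there is a spanning set $J$ with
\[
|J|\leq n+2100\,\frac n\eps\ln^2\frac{300n}{\eps}\qquad\mbox{and}\qquad\|R_Jx_i+a_i\|^2\leq1+\eps\ \mbox{ for all }i.
\]
\end{theorem}
\begin{proof}
Write $g_i(R):=\|Rx_i+a_i\|^2-1$. By Slater's condition, for each spanning $J$ there is $u\geq0$, supported on $J$, such that $u_ig_i(R_J)=0$ for all $i$ and $R_J$ minimizes $\Lambda:=f+\sum_iu_ig_i$ over $\mathcal{C}$. Run Algorithm 1 with $\sigma=1$ and these multipliers, choosing $j$ with $g_j(R_J)>\eps$ in Step 1.

The matrix $R_J-R_0$ satisfies (\ref{eq:test}), so $\{j\}$ is not dense and the proof of Lemma \ref{lem:exch} applies. As before, it suffices to show that the optimal value changes strictly and monotonically. Let $\Delta:=R_{J_+}-R_J$, which also satisfies (\ref{eq:test}). For $0<t<1$,
\[
\Lambda(R_J)\leq\Lambda(R_J+t\Delta)\leq(1-t)\Lambda(R_J)+t\Lambda(R_{J_+})-t(1-t)E.
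\]
Dividing by $t$ and letting $t\to0$ gives $\Lambda(R_{J_+})\geq f(R_J)+E$. We have $g_i(R_{J_+})\leq0$ on $J\setminus D$ and $g_i(R_{J_+})\leq2d_i+d_i^2$ on $D$. By (\ref{eq:exch}),
\[
f(R_{J_+})\geq f(R_J)+E/2.
\]
Suppose that $f(R_{J_+})=f(R_J)$. Then $E=0$, so $\Delta x_i=0$ whenever $u_i>0$. Hence $R_{J_+}$ is feasible for the spanning set $J_0:=B\cup\{i:u_i>0\}$. The multipliers $u$ show that $R_J$ is optimal for $J_0$. Uniqueness gives $R_{J_+}=R_J$, which contradicts $d_j\geq\delta$. So $f(R_J)$ increases strictly, and the algorithm stops.
\end{proof}

\begin{remark}
The bound is independent of $k$, $m$, $\mathcal{C}$ and $f$. For example, it covers ellipsoids $\{x:\|Px+b\|\leq1\}$, $P\succ0$, with a free center. Use the points $(x_i,1)\in\R^{n+1}$ and $R=[P\ b]$, and minimize the sum of the semi-axes, $\trace P^{-1}$, or the sum of their squares, $\trace P^{-2}$. For affinely spanning points a minimizer exists, and $P$ is unique by strict convexity. The vector $b$ is unique as well: the midpoint of two different solutions would be strictly feasible, and could be improved by scaling.
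\end{remark}

\section{Conclusions}

For A-optimality, and for each fixed matrix mean of finite order $p<1$, the worst-case size of a conforming $\eps$-core set is $\min\{n^2,n/\eps\}$ up to a factor $\bigO(\ln^2n)$. No condition number of the data is involved. Near E-optimality the size is quadratic in $n$ even for constant accuracy. We leave open whether the logarithms can be removed for $q\neq0$, what the exact dependence on $q$ is, and whether core sets of this size can be found in polynomial time.

\begin{thebibliography}{99}

\bibitem{Ahi} S.~D. Ahipa\c{s}ao\u{g}lu. A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. \emph{Stat. Comput.} 25 (2015). Numbering as in arXiv:1311.2335.

\bibitem{ACG25} S.~D. Ahipa\c{s}ao\u{g}lu, S. Cipolla and J. Gondzio. A column generation approach to exact experimental design. arXiv:2507.03210 (2025).

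\bibitem{BC08} M. B\u{a}doiu and K.~L. Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.} 40 (2008), 14--22.

\bibitem{Bar95} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13 (1995), 189--202.

\bibitem{BSS12} J. Batson, D.~A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{BMV23} A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175 (2023).

\bibitem{BK13} R. Brandenberg and S. K\"onig. No dimension-independent core-sets for containment under homothetics. \emph{Discrete Comput. Geom.} 49 (2013), 3--21.

\bibitem{CS24} M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. Preprint (2024).

\bibitem{Car10} E. Carlen. Trace inequalities and quantum entropy: an introductory course. \emph{Contemp. Math.} 529 (2010), 73--140.

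\bibitem{Chv79} V. Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.} 4 (1979), 233--235.

\bibitem{KY05} P. Kumar and E.~A. Y{\i}ld{\i}r{\i}m. Minimum-volume enclosing ellipsoids and core sets. \emph{J. Optim. Theory Appl.} 126 (2005), 1--21.

\bibitem{LWZ23} L.~C. Lau, R. Wang and H. Zhou. Experimental design for any $p$-norm. arXiv:2305.01942 (2023).

\bibitem{MSTX19} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. \emph{Proc. Conference on Learning Theory} (2019).

\bibitem{NST22} A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Math. Oper. Res.} 47 (2022).

\bibitem{Pat98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23 (1998), 339--358.

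\bibitem{Puk06} F. Pukelsheim. \emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem{SF04} P. Sun and R.~M. Freund. Computation of minimum-volume covering ellipsoids. \emph{Oper. Res.} 52 (2004), 690--706.

\bibitem{Todd16} M.~J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.

\bibitem{YBT13} M. Yang, S. Biedermann and E. Tang. On optimal designs for nonlinear models: a general and efficient algorithm. \emph{J. Amer. Statist. Assoc.} 108 (2013), 1411--1420.

\end{thebibliography}
\end{document}
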